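\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\nH}[1]{\|#1\|_{\cH}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\begin{center}
{\Large\bf Extensions of ADMM without Saddle Points or Boundedness:\\[0.1cm]
Sharp Last-Iterate Rates and the Threshold Exponent $1/2$}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

{\small
\noindent{\bf Abstract.}
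The alternating direction method of multipliers (ADMM) and its prediction-correction extensions by He, Xu and Yuan converge when the Lagrangian function has a saddle point. For a solvable problem, this assumption says that the objective falls below its optimal value by at most a multiple of the constraint violation. In this paper we allow a power $\gamma\in(0,1]$ of the violation instead, and we assume no boundedness of the constraint sets, the solution set or the iterates. For every algorithm in the prediction-correction framework, we prove that the last iterate has constraint violation $o(k^{-1/(4-2\gamma)})$ and objective error $o(k^{-(2\gamma-1)/(4-2\gamma)})$. The violation is $o(k^{-1/4})$ as soon as the problem and its dual are feasible. Finite-dimensional examples show that, for every $\gamma<1$, neither exponent can be improved. Hence the objective values converge to the optimal value on all problems of exponent $\gamma$ if and only if $\gamma\ge 1/2$. Below this threshold they can be unbounded, although a solution exists and there is no duality gap. In particular, the lower limit in a result of Ryu, Liu and Yin on the Douglas--Rachford method cannot be replaced by a limit. An anchored correction step restores convergence whenever the optimal value is finite and there is no duality gap.
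}

\section{Introduction}

The alternating direction method of multipliers (ADMM) goes back to \cite{GM,GaM} and is a standard tool for convex problems with two blocks of variables coupled by linear equations. Its direct extension to three blocks may diverge \cite{CHYY}. He, Xu and Yuan \cite{HXY} showed that a cheap correction step makes it possible to treat any number of blocks, and inequality constraints as well. Their model is
\begin{equation}\label{P}
\min\Big\{\theta(x):=\sum_{i=1}^p\theta_i(x_i)\;\Big|\;Ax:=\sum_{i=1}^pA_ix_i=b\ (\hbox{or}\ \ge b),\ \ x\in\cX:=\cX_1\times\cdots\times\cX_p\Big\},
\end{equation}
with convex functions $\theta_i:\R^{n_i}\to\R$, nonempty closed convex sets $\cX_i\subseteq\R^{n_i}$, matrices $A_i\in\R^{m\times n_i}$ and $b\in\R^m$. Their main result \cite[Theorems 3.2 and 6.2]{HXY} is that a general prediction-correction framework converges under two matrix conditions. Further algorithms of this type are constructed in \cite{HY22}, and accelerated ones in \cite{ZXL}. For the ADMM itself, the residual and the objective error of the last iterate are $o(k^{-1/2})$; see \cite{HY15,DY}.

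These results rest on a saddle point of the Lagrangian function, and solvability of \eqref{P} does not provide one. Let $\theta^*$ be the optimal value, and let $\rho(x)$ be the constraint violation, that is, $\|Ax-b\|$ or $\|(b-Ax)_+\|$. We say that \eqref{P} \emph{has exponent} $\gamma\in(0,1]$ if it has a solution and, for some $c>0$,
\begin{equation}\label{Hol}
\theta(x)\ \ge\ \theta^*-c\,\big(\rho(x)^\gamma+\rho(x)\big),\qquad\forall\,x\in\cX.
\end{equation}
A saddle point exists exactly when the exponent $1$ is available (Lemma \ref{L-mult}). Smaller exponents appear when the constraints touch $\cX$ tangentially. For instance, minimizing the first coordinate over the unit disc, with the second coordinate constrained to equal $1$, has exponent $1/2$ and no multiplier. More generally, \eqref{Hol} holds when $\theta$ is Lipschitz continuous and the constraints admit a global H\"older error bound, as convex quadratic systems do \cite{WP}.

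Without a saddle point, much less is known. The augmented Lagrangian method is well understood \cite{R76,ACT}, because it is a proximal point method for the dual function. Splitting destroys this property. For the Douglas--Rachford method, Bauschke and Moursi \cite{BM} treat inconsistent problems whose minimal perturbation has a primal-dual solution. Liu and Hu \cite{LH} obtain convergence of the values without attainment when one term is smooth and the step size is restricted. The closest work is that of Ryu, Liu and Yin \cite{RLY}. When the primal and dual optimal values are finite and equal, they prove for the Douglas--Rachford method and the two-block ADMM that the residual tends to zero, and that the \emph{Ces\`aro limit} and the \emph{lower limit} of the objective values equal $\theta^*$. This leaves two questions. How fast does the residual vanish? Do the objective values themselves converge?

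Our purpose is to answer both questions for the framework of \cite{HXY}, with unchanged algorithms and parameters and with no boundedness assumption. On a problem of exponent $\gamma$, the predictors $\tilde x^k$ satisfy
\begin{equation}\label{rates}
\rho(\tilde x^k)=o\big(k^{-\frac{1}{4-2\gamma}}\big)
\qquad\hbox{and}\qquad
|\theta(\tilde x^k)-\theta^*|=o\big(k^{-\frac{2\gamma-1}{4-2\gamma}}\big).
\end{equation}
The known rates are the case $\gamma=1$. If \eqref{P} and its dual are merely feasible, then $\rho(\tilde x^k)=o(k^{-1/4})$. For every $\gamma<1$, we show that both exponents in \eqref{rates} are best possible for the two algorithms of \cite{HXY} and for the ADMM. Thus the saddle point assumption can be weakened to $\gamma\ge1/2$, the endpoint included, and to no smaller exponent. To the best of our knowledge, both \eqref{rates} for $\gamma<1$ and the failure of convergence under strong duality are new.

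The paper proceeds as follows. Section \ref{S-VI} translates \eqref{Hol} into a statement on approximate multipliers. Section \ref{S-frame} proves \eqref{rates} for the general framework, and Section \ref{S-alg} applies it to concrete algorithms. The matching examples are built in Section \ref{S-sharp}. Section \ref{S-anchor} treats the problems below the threshold by an anchored correction step. Sections \ref{S-pan} and \ref{S-con} give an overview and conclusions.

\section{Variational inequality characterization and approximate multipliers}\label{S-VI}

Let $\Lambda=\R^m$ for equality constraints and $\Lambda=\R^m_+$ for inequality constraints. For $w=(x,\lambda)\in\Omega:=\cX\times\Lambda$, put
$$
L(x,\lambda)=\theta(x)-\lambda^T(Ax-b),\qquad
F(w)=\begin{pmatrix}-A^T\lambda\\ Ax-b\end{pmatrix},\qquad
\psi(\lambda)=\inf_{x\in\cX}L(x,\lambda).
$$
Expanding both sides gives
\begin{equation}\label{VI-L}
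\theta(x)-\theta(\tilde x)+(w-\tilde w)^TF(\tilde w)=L(x,\tilde\lambda)-L(\tilde x,\lambda).
\end{equation}
The saddle points of $L$ are therefore the solutions of a variational inequality (VI): they are the points $\tilde w\in\Omega$ for which \eqref{VI-L} is nonnegative for all $w\in\Omega$. We denote their set by $\Omega^*$, and we allow it to be empty. The dual problem is called feasible if $\psi(\lambda)>-\infty$ for some $\lambda\in\Lambda$.

For both types of constraints,
\begin{equation}\label{rho}
\rho(x)=\max\{\lambda^T(b-Ax)\mid\lambda\in\Lambda,\ \|\lambda\|\le1\},
\end{equation}
and consequently
\begin{equation}\label{weak}
\theta(x)\ge\psi(\lambda)-\|\lambda\|\rho(x),\qquad\forall\,(x,\lambda)\in\Omega.
\end{equation}
We use the minimax theorem in the following form \cite[Corollary 37.3.2]{R70}: for a finite continuous convex-concave function on a product of two nonempty closed convex sets, one of which is bounded, infimum and supremum commute.

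To each $\gamma\in(0,1]$ we associate $\kappa\in[0,1/2)$ by
\begin{equation}\label{kappa}
\kappa=\frac{1-\gamma}{2-\gamma},\qquad\hbox{so that}\qquad
\frac{\kappa-1}{2}=-\frac1{4-2\gamma},\quad
\frac{3\kappa-1}{2}=-\frac{2\gamma-1}{4-2\gamma},\quad
2\kappa-1=-\frac{\gamma}{2-\gamma}.
\end{equation}

\begin{lemma}\label{L-mult}
Suppose that \eqref{P} has a solution. It has exponent $\gamma$ if and only if there are $C>0$ and $\lambda_t\in\Lambda$ such that
\begin{equation}\label{mult}
\|\lambda_t\|\le Ct^\kappa\qquad\hbox{and}\qquad\psi(\lambda_t)\ge\theta^*-Ct^{2\kappa-1},\qquad\forall\,t\ge1.
\end{equation}
It has exponent $1$ if and only if $\Omega^*\neq\emptyset$.
\end{lemma}

\begin{proof}
Distinguishing $\rho\le t^{\kappa-1}$ from $\rho>t^{\kappa-1}$ shows that $\rho^\gamma\le t^{2\kappa-1}+t^\kappa\rho$. So \eqref{Hol} implies $\theta(x)+2ct^\kappa\rho(x)\ge\theta^*-ct^{2\kappa-1}$ on $\cX$. By \eqref{rho}, the left-hand side is the maximum of $L(x,\cdot)$ over $\{\lambda\in\Lambda\mid\|\lambda\|\le2ct^\kappa\}$. The minimax theorem and the upper semicontinuity of $\psi$ give \eqref{mult}. Conversely, \eqref{Hol} is trivial if $\rho(x)=0$, and otherwise it follows from \eqref{weak} and \eqref{mult} with $t=\max\{1,\rho(x)^{\gamma-2}\}$.

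If $\gamma=1$, the $\lambda_t$ are bounded, and a cluster point $\lambda^*$ as $t\to\infty$ satisfies $\psi(\lambda^*)\ge\theta^*$. Together with a solution it forms a saddle point. The converse follows from \eqref{weak}.
\end{proof}

\section{Prototypical algorithmic framework without saddle points}\label{S-frame}

\subsection{Algorithmic framework}

Let $P$ be a matrix, and write $\xi=Pw$ and $\tilde\xi^k=P\tilde w^k$. In \cite{HXY},
\begin{equation}\label{Pmat}
P=\hbox{diag}\big(\sqrt\beta A_1,\ldots,\sqrt\beta A_p,\ I_m/\sqrt\beta\big),\qquad\beta>0,
\end{equation}
but our analysis holds for any $P$. The starting vector $\xi^0$ is arbitrary.

\begin{center}\fbox{\begin{minipage}{0.94\textwidth}
{\bf The prediction-correction framework of \cite{HXY}.}
\begin{subequations}\label{PC}
\begin{enumerate}
\item (Prediction) Given $\xi^k$, compute $\tilde w^k\in\Omega$ satisfying
\begin{equation}\label{PRE}
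\theta(x)-\theta(\tilde x^k)+(w-\tilde w^k)^TF(\tilde w^k)\ge(\xi-\tilde\xi^k)^T\cQ(\xi^k-\tilde\xi^k),\quad\forall\,w\in\Omega.
\end{equation}
\item (Correction) Set
\begin{equation}\label{COR}
\xi^{k+1}=\xi^k-g^k,\qquad\hbox{where}\quad g^k:=\cM(\xi^k-\tilde\xi^k).
\end{equation}
\end{enumerate}
\end{subequations}
\end{minipage}}\end{center}

As in \cite{HXY}, we take for granted that the predictors exist; see \cite{CST} on this point. The matrix conditions of \cite{HXY} are
\begin{equation}\label{HG}
\cH\cM=\cQ\ \hbox{ for a symmetric }\cH\succ0,\qquad\cG:=\cQ^T+\cQ-\cM^T\cH\cM\succ0.
\end{equation}
We write $\ip{\xi}{\xi'}=\xi^T\cH\xi'$, and distances in the $\xi$-space refer to $\nH{\cdot}$. The right-hand side of \eqref{PRE} equals $\ip{\xi-\tilde\xi^k}{g^k}$, so $\nH{g^k}$ measures the residual of $\tilde w^k$ in the VI.

\subsection{Roadmap for convergence analysis}

The iterates may tend to infinity, so there is no point toward which they contract. Instead, we bound their growth by approximate multipliers and convert the growth bound into last-iterate rates. The first lemma uses only the prediction step and the definition of $g^k$.

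\begin{lemma}\label{L-basic}
Let $\cH\succ0$, $\cH\cM=\cQ$ and $\cG\succeq\sigma\cM^T\cH\cM$ with $\sigma\ge0$. There is $c_P$, depending only on $P$ and $\cH$, such that for all $j,k$ and all $w=(x,\lambda)\in\Omega$ with $x$ feasible,
\begin{align}
\rho(\tilde x^k)&\le c_P\nH{g^k},\label{B1}\\
L(\tilde x^k,\lambda)-\theta(x)&\le\ip{\xi^k-\xi}{g^k}-\tfrac{1+\sigma}2\nH{g^k}^2,\label{B2}\\
\ip{\xi^k-\xi^j}{g^k-g^j}&\ge\tfrac{1+\sigma}2\nH{g^k-g^j}^2.\label{B3}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{VI-L}, the prediction step says that
\begin{equation}\label{B0}
L(\tilde x^k,\lambda)-L(x,\tilde\lambda^k)\le\ip{\tilde\xi^k-\xi}{g^k},\qquad\forall\,w\in\Omega.
\end{equation}
The choice $w=(\tilde x^k,\tilde\lambda^k+\mu)$ with $\mu\in\Lambda$ gives $\mu^T(b-A\tilde x^k)\le-\ip{P(0,\mu)}{g^k}$, and \eqref{B1} follows from \eqref{rho}. Next, every vector $e$ satisfies
\begin{equation}\label{B4}
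2\ip{e}{\cM e}=e^T(\cQ^T+\cQ)e\ge(1+\sigma)\nH{\cM e}^2.
\end{equation}
For feasible $x$ we have $L(x,\tilde\lambda^k)\le\theta(x)$. Thus \eqref{B0} and \eqref{B4} with $e=\xi^k-\tilde\xi^k$ give \eqref{B2}. Finally, add \eqref{B0} with $w=\tilde w^j$ to the same inequality with $j$ and $k$ exchanged. This gives $\ip{\tilde\xi^k-\tilde\xi^j}{g^k-g^j}\ge0$, and \eqref{B3} follows from \eqref{B4} with $e=(\xi^k-\tilde\xi^k)-(\xi^j-\tilde\xi^j)$.
\end{proof}

For the rest of this section, the sequences are generated by \eqref{PC} under \eqref{HG}, so we can take $\sigma>0$. Since $L(\tilde x^k,\lambda)\ge\psi(\lambda)$, inequality \eqref{B2} yields
\begin{equation}\label{Fejer}
\nH{\xi^{k+1}-\xi}^2\le\nH{\xi^k-\xi}^2-\sigma\nH{g^k}^2+2\big(\theta(x)-\psi(\lambda)\big)
\end{equation}
for feasible $x$ and $\lambda\in\Lambda$.

The next lemma shows that the residual at step $k$ is controlled by the displacement over only about $\sqrt k$ steps. Define
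$$\Delta_j(n)=\max_{0\le i\le n}\nH{\xi^{j+i}-\xi^j}.$$

\begin{lemma}\label{L-window}
Both $\nH{g^j}$ and $\Delta_j(n)$ are nonincreasing in $j$. For $0\le j\le k$ and $n\ge1$,
\begin{equation}\label{window}
\nH{g^k}\le\Delta_j(n)\Big(\frac1n+\frac1{\sqrt{\sigma(k-j+1)}}\Big).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{B3} and \eqref{COR},
$$\nH{\xi^{l+1+i}-\xi^{l+1}}^2\le\nH{\xi^{l+i}-\xi^l}^2-\sigma\nH{g^{l+i}-g^l}^2.$$
This proves the monotonicity. It also gives $\sum_{l\ge j}\nH{g^{l+i}-g^l}^2\le\Delta_j(n)^2/\sigma$ for $i\le n$. Now take the root mean square over $l=j,\ldots,k$ in the identity
$$g^l=\frac1n(\xi^l-\xi^{l+n})+\frac1n\sum_{i=0}^{n-1}(g^l-g^{l+i}).$$
On the left we get at least $\nH{g^k}$. On the right, Minkowski's inequality gives the bound in \eqref{window}.
\end{proof}

\begin{lemma}\label{L-cone}
Suppose that $\nH{\xi^k}=O(k^\kappa)$ with $0<\kappa<1$, and define the closed convex cone $\cC=\{e\mid\ip{e}{g^j}\le0\hbox{ for all }j\}$. Then
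$$\dist(\xi^k,\cC)=o(k^\kappa)\qquad\hbox{and}\qquad\nH{g^k}=o\big(k^{(\kappa-1)/2}\big).$$
\end{lemma}

\begin{proof}
Taking $j=0$ and $n=\lceil\sqrt k\,\rceil$ in \eqref{window} shows that $g^k\to0$. Let $e$ be a cluster point of the bounded sequence $\xi^k/k^\kappa$. Divide \eqref{B3} by $k^\kappa$ and pass to the limit with $j$ fixed. We get $\ip{e}{g^j}\le0$. So all cluster points lie in $\cC$, which proves the first assertion.

Let $E$ be the span of $\cC$, and choose a basis $\{e_i\}\subset\cC$ of $E$ (empty if $E=\{0\}$). Since $\sum_i|\ip{e_i}{\cdot}|$ is a norm on $E$, we can scale the basis so that
$$\nH{\xi}\le\dist(\xi,E)+\sum_i|\ip{e_i}{\xi}|,\qquad\forall\,\xi.$$
Each sequence $\ip{e_i}{\xi^l}$ is nondecreasing in $l$. With $\bar e=\sum_ie_i$, it follows that
$$\Delta_j(n)\le2\max_{l\le j+n}\dist(\xi^l,E)+\ip{\bar e}{\xi^{j+n}-\xi^j}.$$
Fix an integer $N\ge1$ and sum over $j=0,n,\ldots,(N-1)n$. By Lemma \ref{L-window} and the first assertion,
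$$N\Delta_{Nn}(n)\le o(n^\kappa)+\ip{\bar e}{\xi^{Nn}-\xi^0}\le o(n^\kappa)+C(Nn)^\kappa\qquad(n\to\infty),$$
where $C$ does not depend on $N$. Now let $n=\lceil\sqrt k\,\rceil$ and $j=\lfloor k/2\rfloor$. For large $k$ we have $j\ge Nn$, so $\limsup_k\Delta_j(n)/n^\kappa\le CN^{\kappa-1}$. As $N$ is arbitrary, $\Delta_j(n)=o(k^{\kappa/2})$. Inequality \eqref{window} completes the proof.
\end{proof}

We can now prove the two convergence theorems.

\begin{theorem}\label{T-feas}
Suppose that \eqref{HG} holds and that \eqref{P} and its dual are feasible. Then the sequences generated by \eqref{PC} satisfy $\nH{g^k}=o(k^{-1/4})$ and $\rho(\tilde x^k)=o(k^{-1/4})$.
\end{theorem}

\begin{proof}
Sum \eqref{Fejer} for a fixed feasible $x$ and a fixed $\lambda\in\Lambda$ with $\psi(\lambda)>-\infty$. This gives $\nH{\xi^k}=O(k^{1/2})$. Apply Lemma \ref{L-cone} with $\kappa=1/2$, and then \eqref{B1}.
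\end{proof}

\begin{theorem}\label{T-main}
Suppose that \eqref{HG} holds and that \eqref{P} has exponent $\gamma\in(0,1]$. Then the sequences generated by \eqref{PC} satisfy $\nH{g^k}=o(k^{-1/(4-2\gamma)})$ and \eqref{rates}. In particular, if $\gamma\ge1/2$, then $\theta(\tilde x^k)\to\theta^*$ and every cluster point of $\{\tilde x^k\}$ solves \eqref{P}.
\end{theorem}

\begin{proof}
Let $x^*$ be a solution. Inequality \eqref{B2} with $w=(x^*,0)$ gives
\begin{equation}\label{up}
\theta(\tilde x^k)-\theta^*\le\ip{\xi^k}{g^k}+\nH{P(x^*,0)}\nH{g^k}.
\end{equation}

Let $\gamma<1$. Sum \eqref{Fejer} over the first $k$ steps with $w=(x^*,\lambda_t)$ and $t=k$, where $\lambda_t$ comes from Lemma \ref{L-mult}. This gives $\nH{\xi^k}=O(k^\kappa)$, so Lemma \ref{L-cone} applies and yields the rate of $g^k$. Since $\ip{e}{g^k}\le0$ for all $e\in\cC$, it also yields
$$\ip{\xi^k}{g^k}\le\dist(\xi^k,\cC)\nH{g^k}=o\big(k^{(3\kappa-1)/2}\big).$$

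Let $\gamma=1$. Then \eqref{Fejer} at a saddle point shows that $\{\xi^k\}$ is bounded and that the nonincreasing sequence $\nH{g^k}^2$ is summable. So $\nH{g^k}$ and $\ip{\xi^k}{g^k}$ are $o(k^{-1/2})$.

In both cases, \eqref{kappa}, \eqref{B1} and \eqref{up} give the rate of $\rho(\tilde x^k)$ and the upper bound for $\theta(\tilde x^k)-\theta^*$. By \eqref{Hol}, $\theta^*-\theta(\tilde x^k)\le o(k^{-\gamma/(4-2\gamma)})$, which suffices because $\gamma\ge2\gamma-1$. The last assertion follows from the continuity of $\theta$ and $\rho$.
\end{proof}

\subsection{Remarks}

Theorem \ref{T-feas} requires neither a primal solution nor a dual solution, and it allows a positive duality gap.

The monotonicity of the residual, and the argument for $\gamma=1$, are known \cite{HY15,DY}. Park and Ryu \cite{PR} bound the residual of a fixed-point iteration in terms of approximate fixed points, and Lemma \ref{L-window} is an estimate in the same spirit. The observation that the limiting directions of a divergent iteration have a sign against all displacements appears in work on cosmic convergence; see \cite{Ryu}. Here it turns $O$ into $o$, using the finite dimension. This is what settles the endpoint $\gamma=1/2$, where the Cauchy--Schwarz inequality in \eqref{up} and the bound \eqref{window} with $j=0$ give only a bounded objective error.

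\section{Primal-dual and dual-primal extensions of the ADMM for (\ref{P})}\label{S-alg}

\subsection{Algorithms}

The two algorithms of \cite{HXY} use the matrix \eqref{Pmat}. They store $\lambda^k$ and $p$ vectors in $\R^m$, denoted by $A_ix_i^k$, whose sum we write as $Ax^k$. Let $\Pi_\Lambda$ be the projection onto $\Lambda$. Let $\cL$ be the $p\times p$ block matrix with $I_m$ on and below the diagonal and zeros above it, and let $\cE=(I_m,\ldots,I_m)$.

\begin{center}\fbox{\begin{minipage}{0.94\textwidth}
{\bf The primal-dual (PD) and dual-primal (DP) algorithms of \cite{HXY}.}
\begin{enumerate}
\item (Prediction) For $i=1,\ldots,p$ in turn, compute
$$\tilde x_i^k\in\argmin_{x_i\in\cX_i}\Big\{\theta_i(x_i)-x_i^TA_i^T\hat\lambda^k+\frac\beta2\Big\|\sum_{j<i}(A_j\tilde x_j^k-A_jx_j^k)+A_ix_i-A_ix_i^k\Big\|^2\Big\}.$$
In PD, $\hat\lambda^k=\lambda^k$ and $\tilde\lambda^k=\Pi_\Lambda[\lambda^k-\beta(A\tilde x^k-b)]$.\\
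In DP, $\hat\lambda^k=\tilde\lambda^k=\Pi_\Lambda[\lambda^k-\beta(Ax^k-b)]$.
\item (Correction) With $\nu\in(0,1)$, apply \eqref{COR} with
$$\cM_{PD}=\begin{pmatrix}\nu\cL^{-T}&0\\-\nu\cE\cL^{-T}&I_m\end{pmatrix}\qquad\hbox{or}\qquad
\cM_{DP}=\begin{pmatrix}\nu\cL^{-T}&0\\-\cE&I_m\end{pmatrix}.$$
\end{enumerate}
\end{minipage}}\end{center}

For $p=2$ and equality constraints we also consider the classical ADMM. It minimizes $L(x,\lambda^k)+\frac\beta2\|Ax-b\|^2$ over $x_1\in\cX_1$ and then over $x_2\in\cX_2$, and sets $\lambda^{k+1}=\lambda^k-\beta(Ax^{k+1}-b)$.

\subsection{Specification of the framework (\ref{PC})}

It is shown in \cite[Sections 7 and 8]{HXY}, from the optimality conditions of the subproblems alone, that PD and DP satisfy \eqref{PRE} with $\cQ=\cH\cM$, where
$$\cH_{PD}=\begin{pmatrix}\frac1\nu\cL\cL^T+\cE^T\cE&\cE^T\\\cE&I_m\end{pmatrix},\qquad
\cG_{PD}=\begin{pmatrix}(1-\nu)I+\cE^T\cE&\cE^T\\\cE&I_m\end{pmatrix},$$
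$$\cH_{DP}=\begin{pmatrix}\frac1\nu\cL\cL^T&0\\0&I_m\end{pmatrix},\qquad
\cG_{DP}=\begin{pmatrix}(1-\nu)I&0\\0&I_m\end{pmatrix}.$$
These matrices are positive definite for $\nu\in(0,1)$.

For the classical ADMM we use its Douglas--Rachford form. For $k\ge1$, put
$$\tilde x^k=(x_1^{k+1},x_2^k),\quad\tilde\lambda^k=\lambda^k-\beta(A\tilde x^k-b),\quad
Pw=\sqrt\beta A_2x_2+\lambda/\sqrt\beta,\quad\xi^k=Pw^k.$$
Then $\xi^{k+1}=\tilde\xi^k=\xi^k-\sqrt\beta(A\tilde x^k-b)$. Moreover, $\tilde x_1^k$ minimizes $\theta_1(x_1)-x_1^TA_1^T\tilde\lambda^k$ over $\cX_1$, and $\tilde x_2^k$ minimizes $\theta_2(x_2)-x_2^TA_2^T\lambda^k$ over $\cX_2$. Adding the two resulting inequalities gives \eqref{PC} with $\cQ=\cM=\cH=\cG=I_m$.

\subsection{Convergence}

Since \eqref{HG} holds in all three cases, Theorems \ref{T-feas} and \ref{T-main} give the following result.

\begin{theorem}\label{T-alg}
Let $\{\tilde x^k\}$ be generated by PD or DP, with any $p$, $\beta>0$ and $\nu\in(0,1)$, or by the classical ADMM. If \eqref{P} and its dual are feasible, then $\rho(\tilde x^k)=o(k^{-1/4})$. If \eqref{P} has exponent $\gamma$, then \eqref{rates} holds.
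\end{theorem}

\section{Sharpness of the rates (\ref{rates})}\label{S-sharp}

In this section we build one finite-dimensional problem on which the rates \eqref{rates} are nearly attained infinitely often. Slow planar rotations are familiar hard instances, and \cite{DY} combines infinitely many of them in an infinite-dimensional space. In a fixed dimension, the same coordinates have to be used again and again. We achieve this with two extra coordinates that drift to infinity and switch off each rotation after it has served its purpose.

\subsection{Reduction to a saddle point recursion}

Take $p=2$, $\beta=1$, $b=0$ and equality constraints. Put $\bar\lambda^k=\lambda^k+Ax^k$ for PD, and $\bar\lambda^k=\lambda^k$ for DP. Completing the squares and inserting the correction matrices, we find that both algorithms satisfy
\begin{equation}\label{two}
\begin{aligned}
\tilde x_1^k&\in\argmin\{\theta_1(x_1)+\tfrac12\|A_1x_1+A_2x_2^k-\bar\lambda^k\|^2\mid x_1\in\cX_1\},\\
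\tilde x_2^k&\in\argmin\{\theta_2(x_2)+\tfrac12\|A_1\tilde x_1^k+A_2x_2-\bar\lambda^k\|^2\mid x_2\in\cX_2\},\\
\bar\lambda^{k+1}&=\bar\lambda^k-A\tilde x^k,\qquad A_2x_2^{k+1}=(1-\nu)A_2x_2^k+\nu A_2\tilde x_2^k.
\end{aligned}
\end{equation}
For $\nu=1$ this is the classical ADMM. We therefore fix $\nu\in(0,1]$.

Call $\Phi(a,\mu)$ \emph{admissible} if it is finite, continuous, convex in $a$ and concave in $\mu$ on a product $D_1\times D_2$ of closed convex sets containing the origin. An \emph{orbit} of $\Phi$ is a sequence $(a^k,\mu^k)$ such that
\begin{equation}\label{orbit}
\begin{aligned}
&(\tilde a^k,\mu^{k+1})\hbox{ is the saddle point of }\ \Phi(a,\mu)+\tfrac12\|a-a^k\|^2-\tfrac12\|\mu-\mu^k\|^2,\\
&a^{k+1}=(1-\nu)a^k+\nu\tilde a^k.
\end{aligned}
\end{equation}
This saddle point exists and is unique by strong convexity and concavity. It is characterized by the values of $\Phi$ in any neighborhood of it. For $\nu=1$, \eqref{orbit} is the proximal method of multipliers \cite{R76}, and the next lemma is its well-known link with splitting; see also \cite{Sp}.

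\begin{lemma}\label{L-embed}
Let $\Phi$ be admissible with $\Phi(0,\cdot)\le0$. Put $\Theta(a,y)=\sup_{\mu\in D_2}\{\Phi(a,\mu)+\mu^Ty\}$ for $a\in D_1$, and $\Theta=+\infty$ otherwise. Consider the instance of \eqref{P}
\begin{equation}\label{inst}
\min\big\{\alpha\;\big|\;a-a'=0,\ y=0,\ \ x_1=(a,y,\alpha)\in\operatorname{epi}\Theta,\ \ x_2=a'\hbox{ free}\big\}.
\end{equation}
Then $x=0$ is feasible, and $\psi(0,\mu)\ge\inf_a\Phi(a,\mu)$ for $\mu\in D_2$. If \eqref{two} starts from zero, its subproblems have unique solutions, and
\begin{equation}\label{lower}
\rho(\tilde x^k)\ge\|\mu^k-\mu^{k+1}\|,\qquad\theta(\tilde x^k)\ge\psi(0,\mu)+\mu^T(\mu^k-\mu^{k+1}),\quad\forall\,\mu\in D_2,
\end{equation}
where $(a^k,\mu^k)$ is the orbit of $\Phi$ from the origin.
\end{lemma}

\begin{proof}
The function $\Theta$ is closed, convex and proper, with $\Theta(0,0)\le0$. The bound on $\psi$ follows from its definition.

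Assume inductively that $A_2x_2^k=(-a^k,0)$ and $\bar\lambda^k=(0,\mu^k)$, and put $\tilde y^k=\mu^k-\mu^{k+1}$. By \eqref{orbit}, the supremum defining $\Theta(\tilde a^k,\tilde y^k)$ is attained at $\mu^{k+1}$. Hence, for $a\in D_1$ and all $y$,
\begin{align*}
\Theta(a,y)&\ge\Phi(a,\mu^{k+1})+y^T\mu^{k+1}\\
&\ge\Theta(\tilde a^k,\tilde y^k)+(a^k-\tilde a^k)^T(a-\tilde a^k)+(\mu^k-\tilde y^k)^T(y-\tilde y^k).
\end{align*}
So $(\tilde a^k,\tilde y^k)$ is the unique minimizer of $\Theta(a,y)+\frac12\|a-a^k\|^2+\frac12\|y-\mu^k\|^2$. This means that $\tilde x_1^k=(\tilde a^k,\tilde y^k,\Theta(\tilde a^k,\tilde y^k))$. The second subproblem gives $\tilde x_2^k=\tilde a^k$, and the updates in \eqref{two} close the induction. Finally, \eqref{lower} holds because the second component of $A\tilde x^k$ is $\tilde y^k$.
\end{proof}

The bounds \eqref{lower} do not involve the second block. For the classical ADMM, they therefore apply to both $(x_1^{k+1},x_2^{k+1})$ and $(x_1^{k+1},x_2^k)$.

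To compare orbits, we use the norms
$$\|(a,\mu)\|_\nu^2=\frac1\nu\|a\|^2+\|\mu\|^2\qquad\hbox{and}\qquad[\Phi]=\sup_{z\in D_1\times D_2}\frac{|\Phi(z)|}{1+\|z\|}.$$

\begin{lemma}\label{L-stab}
One step of \eqref{orbit} is nonexpansive in $\|\cdot\|_\nu$. For every admissible $\Phi$ and every $K$, there is $e>0$ with the following property: if $\Phi'$ is admissible on the same domain and $[\Phi'-\Phi]\le e$, then the orbits of $\Phi$ and $\Phi'$ from the origin are within distance $1$ in $\|\cdot\|_\nu$ up to step $K$.
\end{lemma}

\begin{proof}
Let $z=(\tilde a,\mu)$ and $z'=(\tilde a',\mu')$ be the saddle points in \eqref{orbit} for $\Phi$ at the center $z_0$ and for $\Phi'$ at the center $z_0'$. Adding the inequalities of strong convexity and concavity gives
$$\|z-z'\|^2\le(z-z')^T(z_0-z_0')+(\Phi'-\Phi)(\tilde a,\mu')-(\Phi'-\Phi)(\tilde a',\mu).$$
If $\Phi'=\Phi$, then $\|z-z'\|\le\|z_0-z_0'\|$. The first assertion follows by applying the convexity of $\|\cdot\|^2$ to the update of $a$.

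If $z_0'=z_0$, then $\|z-z'\|^2\le2[\Phi'-\Phi](1+\|z\|+\|z'\|)$, so $z'\to z$ as $[\Phi'-\Phi]\to0$. Use this at the first $K$ points of the orbit of $\Phi$. By nonexpansiveness of the step for $\Phi'$, the distance between the orbits is at most the sum of these one-step errors.
\end{proof}

\subsection{Some useful functions}

Fix $\gamma\in(0,1)$ and $\varepsilon>0$, and let $\kappa\in(0,1/2)$ be given by \eqref{kappa}. The constants below depend only on $\gamma$, $\varepsilon$ and $\nu$.

\subsubsection{The drifting coordinates}

With $q=1/\kappa-2>0$, define
$$\Phi_0(\tau,s)=(1+\tau+s)^{-q}-2(1+s)^{-q},\qquad\tau,s\ge0.$$
This function is convex and decreasing in $\tau$, concave and increasing in $s$, and satisfies $-2(1+s)^{-q}\le\Phi_0\le0$.

\begin{lemma}\label{L-clock}
There is $c_0\in(0,1]$ such that the orbit of $\Phi_0$ from the origin satisfies, for $k\ge1$,
$$\tilde\tau^k\ge\tau^k\ge c_0k^\kappa,\qquad s^k\ge c_0k^\kappa,\qquad0\le s^{k+1}-s^k=O(k^{\kappa-1}).$$
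\end{lemma}

\begin{proof}
The signs of the partial derivatives give $\tilde\tau^k>\tau^k$ and $s^{k+1}>s^k$. So the sign constraints are inactive, and
$$\tilde\tau^k-\tau^k=q(1+\tilde\tau^k+s^{k+1})^{-q-1},\qquad
q\le(s^{k+1}-s^k)(1+s^{k+1})^{q+1}\le2q.$$
In particular, all increments are at most $2q$. By the mean value theorem, the increments of $(1+s^k)^{q+2}$ lie between two positive constants, and those of $(1+\tau^k)^{q+2}$ are bounded above. As $q+2=1/\kappa$ and $\kappa(q+1)=1-\kappa$, this gives the assertions on $s^k$ and the bound $\tau^k=O(k^\kappa)$. The first equation then shows that $\tau^{k+1}-\tau^k$ is at least a positive multiple of $(k+1)^{\kappa-1}$. Summation completes the proof.
\end{proof}

\subsubsection{A single spike of the objective}

The next function consists of $d+1$ rotations, one dual coordinate that travels far from the origin, and a penalty. The penalty becomes active only when all rotations are almost in phase, which first happens shortly before step $K$. It then pushes the far coordinate back. By \eqref{lower}, this forces large objective values.

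For $\chi\in(0,\kappa)$, an integer $d\ge1$ and a large odd integer $B$, put
$$n=B^{d+2},\qquad K=4B^{2d+3},\qquad r=n^\chi,\qquad S=K^\chi,\qquad\eta=\frac r{nB^3}.$$
As functions of $B$, the quantities
\begin{equation}\label{ratios}
n\eta,\qquad\frac{Sn\eta}{r^2},\qquad\frac{K\eta}S,\qquad\frac{K^{1-\kappa}}n,\qquad\frac{Sn\eta}{K^\kappa},\qquad
\frac\eta{K^{(\kappa-1)/2-\varepsilon}},\qquad\frac{S\eta}{K^{(3\kappa-1)/2-\varepsilon}}
\end{equation}
are constant multiples of powers of $K$. As $\chi\uparrow\kappa$ and $d\to\infty$, the exponents of these powers tend to $\kappa/2$, $\kappa/2$, $(1-\kappa)/2$, $1/2-\kappa$, $\kappa/2$, $\varepsilon$ and $\varepsilon$. We fix $\chi$ and $d$ so that all seven exponents are positive. From now on only $B$ varies.

For $u=(u_0,\ldots,u_d)$ and $v=(v_0,\ldots,v_{d+1})$, define
$$\ell(u,v)=\sum_{i=0}^d\omega_iu_i(v_i-r)-\frac{2S}K(S-v_{d+1})_+-\eta\,h(v)_+,$$
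where
$$\omega_i=\frac{\pi B^i}{K\sqrt\nu},\qquad h(v)=v_{d+1}-S+\frac r{B^2}-\sum_{i=0}^d(2r-v_i).$$
The function $\ell$ is admissible on the whole space. We also set
$$U=[-2r,2r]^{d+1},\qquad V=[-3r,3r]^{d+1}\times[-r,S+r],\qquad v^*=(r,\ldots,r,S).$$

\begin{lemma}\label{L-spike}
There is $C_0$ such that the following holds for all large odd $B$.
\begin{enumerate}
\item[(i)] On $U\times V$, both $|\ell|$ and the Lipschitz constant of $\ell$ are at most $\epsilon_B:=C_0n^{2\chi-1}$. Moreover, $\ell(0,\cdot)\le0$ and $\ell(\cdot,v^*)=0$.
\item[(ii)] For each $t\ge1$ there is $\hat v(t)\in V$ with $\|\hat v(t)\|\le C_0t^\chi$ and $\ell(\cdot,\hat v(t))\ge-C_0t^{2\chi-1}$ on $U$. For $t\ge K$, $\hat v(t)=v^*$.
\item[(iii)] Along the orbit of $\ell$ from the origin, for $k<K$, the point $(\tilde u^k,v^{k+1})$ is interior to $U\times V$ and has norm at most $C_0(k+1)^\chi$.
\item[(iv)] This orbit satisfies $\|v^{K-n}-v^K\|\ge n\eta/2$ and $(v^*)^T(v^{K-n}-v^K)\ge Sn\eta/3$.
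\end{enumerate}
\end{lemma}

\begin{proof}
We have $\omega_i=O(1/n)$ and, by \eqref{ratios}, $S/K=o(\eta)$. So the Lipschitz constant on $U\times V$ is $O(r/n)$. The three terms of $\ell$ are $O(r^2/n)$, $O(S^2/K)$ and $O(\eta r)$ there. All these bounds are $O(n^{2\chi-1})$. Together with $h(v^*)<0$, this proves (i).

For (ii), take $\hat v(t)=0$ if $t\le n$ and use (i). If $n<t<K$, take $\hat v(t)=(r,\ldots,r,0)$, where $\ell=-2K^{2\chi-1}$. If $t\ge K$, take $v^*$.

We next compute the orbit without the term $-\eta h_+$. The variables decouple, and $v_{d+1}^k=\min\{2Sk/K,S\}$. For $i\le d$,
$$v_i^{k+1}-r=\frac{v_i^k-r+\omega_iu_i^k}{1+\omega_i^2},\qquad u_i^{k+1}=u_i^k-\nu\omega_i(v_i^{k+1}-r).$$
Consider the complex numbers $\zeta_i^k=v_i^k-r-\mathrm{i}\,u_i^k/\sqrt\nu$. We have $\zeta_i^0=-r$, and $|\zeta_i^k|\le r$ by nonexpansiveness. The recursion gives $\zeta_i^{k+1}=\exp(\mathrm{i}\sqrt\nu\,\omega_i)\zeta_i^k+O(\omega_i^2r)$. Since $K\omega_d^2=O(B^{-3})$ and $B$ is odd, we obtain for $k\le K$
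$$2r-v_i^k=2r\sin^2\Big(\frac{\pi B^it_k}2\Big)+O(rB^{-3}),\qquad t_k:=1-\frac kK.$$
If $k\le K-4n$, then $B^{-d-1}\le t_k\le1$. So $B^it_k\in[1/B,1]$ for some $i\le d$, and the corresponding sine is at least $1/B$. If $K-n\le k\le K$, then $v_{d+1}^k=S$ and $t_k\le B^{-d-1}/4$. The sum of the squared sines is then at most $\frac{\pi^2}{64}\sum_{i\ge1}B^{-2i}\le1/(4B^2)$. Consequently,
\begin{equation}\label{hsign}
\begin{aligned}
h(v^k)&\le-rB^{-2}+O(rB^{-3})&&\hbox{for }k\le K-4n,\\
h(v^k)&\ge\tfrac12rB^{-2}-O(rB^{-3})&&\hbox{for }K-n\le k\le K.
\end{aligned}
\end{equation}

Now restore the term $-\eta h_+$. By the first line of \eqref{hsign}, the orbit is unchanged up to step $K-4n$. A step with this term from $(u,v)$ equals a step without it from $(u,v+f)$, where $f$ is a supergradient of $-\eta h_+$, so that $\|f\|\le\eta\sqrt{d+2}$. By nonexpansiveness, the two orbits differ by at most $4n\eta\sqrt{d+2}=O(rB^{-3})$ up to step $K$. Hence \eqref{hsign} also holds for the orbit of $\ell$.

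This comparison and $\tilde u_i^k=u_i^k-\omega_i(v_i^{k+1}-r)$ show that $(\tilde u^k,v^{k+1})$ is interior to $U\times V$. Each step has length $O(r/n)$, so the norm of this point is $O((k+1)r/n)$. It is also $O(r)+2S(k+1)/K$. The first bound for $k<n$ and the second for $k\ge n$ prove (iii).

For $K-n\le k<K$ we have $h(v^{k+1})>0$, and thus
$$v_{d+1}^{k+1}-v_{d+1}^k\le2S/K-\eta\le-\eta/2.$$
So $v_{d+1}^{K-n}-v_{d+1}^K\ge n\eta/2$. The other coordinates contribute $O(r^2)$ to the inner product in (iv), and $r^2=o(Sn\eta)$ by \eqref{ratios}. This proves (iv).
\end{proof}

\subsubsection{Switching a spike off}

Let $a=(u,\tau)\in D_1:=\R^{d+1}\times\R_+$ and $\mu=(v,s)\in D_2:=\R^{d+2}\times\R_+$. For $\delta\ge0$, define
$$\Phi_{B,\delta}(a,\mu)=\min_{u'\in U}\max_{v'\in V}\Big\{\ell(u',v')+\epsilon_B\big(\|u-u'\|-\delta\tau\big)_+-\epsilon_B\big(\|v-v'\|-\delta s\big)_+\Big\}.$$

\begin{lemma}\label{L-switch}
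The function $\Phi_{B,\delta}$ is admissible and has the following properties.
\begin{enumerate}
\item[(i)] $\Phi_{B,0}(a,\mu)=\ell(u,v)$ if $(u,v)\in U\times V$, and $[\Phi_{B,\delta}-\Phi_{B,0}]\le2\epsilon_B\delta$.
\item[(ii)] $-\epsilon_B(1+\|v\|)\le\Phi_{B,\delta}(a,\mu)\le\epsilon_B(1+\|u\|)$.
\item[(iii)] $\Phi_{B,\delta}(a,\mu)\le0$ if $\|u\|\le\delta\tau$.
\item[(iv)] $\Phi_{B,\delta}(a,\mu)\ge\min_{u'\in U}\ell(u',v')$ for every $v'\in V$ with $\|v-v'\|\le\delta s$.
\end{enumerate}
In particular, $\Phi_{B,\delta}$ vanishes wherever $\|u\|\le\delta\tau$ and $\|v-v^*\|\le\delta s$.
\end{lemma}

\begin{proof}
The function is Lipschitz continuous. The inner maximum is jointly convex in $(u',a)$, so its minimum over $u'$ is convex in $a$. Concavity in $\mu$ follows in the same way after exchanging minimum and maximum. If $\delta=0$ and $(u,v)\in U\times V$, the Lipschitz bound of Lemma \ref{L-spike}(i) shows that $v'=v$ and $u'=u$ are optimal. Also $|\Phi_{B,\delta}-\Phi_{B,0}|\le\epsilon_B\delta(\tau+s)$. This proves (i). The upper bounds in (ii) and (iii) follow by taking $u'=0$. The lower bounds in (ii) and (iv) follow by taking $v'=0$ and the given $v'$, respectively. The last assertion combines (iii) with (iv) for $v'=v^*$.
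\end{proof}

\subsection{Lower bounds}

We now add up infinitely many spikes at rapidly increasing scales.

\begin{theorem}\label{T-sharp}
Let $\gamma\in(0,1)$ and $\varepsilon>0$. Fix PD or DP with any $p\ge2$, $\beta>0$ and $\nu\in(0,1)$, or the classical ADMM with any $\beta>0$. There is a finite-dimensional instance of \eqref{P} of exponent $\gamma$, with a linear objective, on which the algorithm started from zero is well defined and satisfies
$$\limsup_{k\to\infty}\,k^{\frac1{4-2\gamma}+\varepsilon}\rho(\tilde x^k)=\infty\qquad\hbox{and}\qquad
\limsup_{k\to\infty}\,k^{\frac{2\gamma-1}{4-2\gamma}+\varepsilon}\big(\theta(\tilde x^k)-\theta^*\big)=\infty.$$
\end{theorem}

\begin{proof}
Multiplying the objective by $\beta$ reduces the claim to $\beta=1$. Appending blocks with $A_i=0$ and $\theta_i=0$ for $i\ge3$ does not affect the iteration, because their stored vectors remain zero. So it suffices to find a suitable $\Phi$ for Lemma \ref{L-embed}.

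\medskip\noindent\emph{Step 1: construction.}
We define $\Phi_j=\Phi_{B_j,\delta_j}$ for $j\ge1$ by induction. We write $K_j$, $\epsilon_j$, $v^*_{(j)}$ and $\hat v_{(j)}$ for the objects attached to $B_j$. Throughout, $(\tau^k,s^k)$ is the orbit of Lemma \ref{L-clock}. At stage $j$ we make four choices, in this order.
\begin{enumerate}
\item[(a)] Put $T_1=1$. For $j\ge2$, use $\chi<\kappa$ to choose an integer $T_j>K_{j-1}$ with
\begin{equation}\label{dead}
C_0t^\chi+\|v^*_{(i)}\|<\delta_ic_0t^\kappa,\qquad\forall\,t\ge T_j,\ \ 1\le i<j.
\end{equation}
Let $R_j=\|(\tau^{T_j},s^{T_j})\|_\nu$.
\item[(b)] Choose $B_j$ so large that Lemma \ref{L-spike} applies and
$$K_j\ge T_j,\qquad\log K_j\ge R_j+1,\qquad\epsilon_j(1+C_0T_j)\le\frac{2^{-j}}{T_j},\qquad\epsilon_j\le2^{-j}e_i\quad(1\le i<j).$$
\item[(c)] Let $e_j>0$ be given by Lemma \ref{L-stab} for $K_j$ and $\Psi_j:=\Phi_0+\cdots+\Phi_{j-1}+\Phi_{B_j,0}$.
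\item[(d)] Choose $\delta_j>0$ with $2\epsilon_j\delta_j\le e_j/2$.
\end{enumerate}
Set $\Phi=\sum_{j\ge0}\Phi_j$. By Lemma \ref{L-switch}, the series converges locally uniformly, $\Phi$ is admissible, $\Phi(0,\cdot)\le0$, and
\begin{equation}\label{close}
[\Phi-\Psi_j]\le e_j/2+\sum_{l>j}\epsilon_l\le e_j.
\end{equation}

\medskip\noindent\emph{Step 2: the instance \eqref{inst} has exponent $\gamma$.}
For $T_j\le t<T_{j+1}$, put $\hat\mu(t)=(\hat v_{(j)}(t),t^\kappa)$. At $(a,\hat\mu(t))$, for every $a\in D_1$, the terms of $\Phi$ satisfy:
\begin{itemize}
\item $\Phi_0\ge-2t^{-\kappa q}=-2t^{2\kappa-1}$;
\item $\Phi_i\ge0$ for $1\le i<j$, by \eqref{dead} and Lemma \ref{L-switch}(iv) with $v'=v^*_{(i)}$;
\item $\Phi_j\ge-C_0t^{2\kappa-1}$, by Lemmas \ref{L-spike}(ii) and \ref{L-switch}(iv);
\item $\Phi_l\ge-\epsilon_l(1+C_0T_l)\ge-2^{-l}t^{2\kappa-1}$ for $l>j$, by Lemma \ref{L-switch}(ii), (b) and $t<T_l$.
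\end{itemize}
Therefore
\begin{equation}\label{exmult}
\|\hat\mu(t)\|\le(C_0+1)t^\kappa,\qquad\psi(0,\hat\mu(t))\ge-(C_0+3)t^{2\kappa-1},\qquad\forall\,t\ge1.
\end{equation}
Letting $t\to\infty$ gives $\theta^*\ge0$ by weak duality. So $x=0$ is a solution and $\theta^*=0$. By Lemma \ref{L-mult}, the instance has exponent $\gamma$.

\medskip\noindent\emph{Step 3: the orbit follows every spike.}
Fix $j$, and let $K,n,S,\eta$ and the orbit $(u^k,v^k)$ be those of Lemma \ref{L-spike} for $B=B_j$. The sequence
$$z^k=\big((u^k,\tau^{T_j+k}),\,(v^k,s^{T_j+k})\big),\qquad0\le k\le K,$$
is an orbit of the separable function $\Phi_0+\ell$. For $k<K$, apply \eqref{dead} with $t=T_j+k\ge k+1$. By Lemmas \ref{L-clock} and \ref{L-spike}(iii),
$$\|\tilde u^k\|<\delta_i\tilde\tau^{T_j+k},\qquad\|v^{k+1}-v^*_{(i)}\|<\delta_is^{T_j+k+1},\qquad1\le i<j.$$
By Lemma \ref{L-switch}, near the saddle point of each of these steps the functions $\Phi_1,\ldots,\Phi_{j-1}$ vanish and $\Phi_{B_j,0}=\ell$. Hence $z^0,\ldots,z^K$ is also an orbit of $\Psi_j$.

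By nonexpansiveness, the orbit of $\Psi_j$ from the origin stays within $\|z^0\|_\nu=R_j$ of $z^k$. By \eqref{close} and (c), the orbit $(a^k,\mu^k)$ of $\Phi$ from the origin stays within $R_j+1\le\log K$ of $z^k$ for $k\le K$. Also $s^{T_j+K}-s^{T_j+K-n}=O(nK^{\kappa-1})=O(1)$, by Lemma \ref{L-clock} and \eqref{ratios}. Thus, with constants independent of $j$,
$$\mu^{K-n}-\mu^K=(v^{K-n}-v^K,\,0)+O(\log K).$$

\medskip\noindent\emph{Step 4: conclusion.}
Since $T_j\le K<T_{j+1}$, we have $\hat\mu(K)=(v^*_{(j)},K^\kappa)$. Sum \eqref{lower} over $K-n\le k<K$ with $\mu=\hat\mu(K)$. Lemma \ref{L-spike}(iv), \eqref{exmult} and \eqref{ratios} give, for large $j$,
\begin{align*}
\sum_{k=K-n}^{K-1}\rho(\tilde x^k)&\ge\frac{n\eta}2-O(\log K)\ge\frac{n\eta}3,\\
\sum_{k=K-n}^{K-1}\theta(\tilde x^k)&\ge\frac{Sn\eta}3-O(nK^{2\kappa-1})-O(K^\kappa\log K)\ge\frac{Sn\eta}4.
\end{align*}
So $[K/2,K]$ contains an index with $\rho(\tilde x^k)\ge\eta/3$ and an index with $\theta(\tilde x^k)\ge S\eta/4$. The last two quantities in \eqref{ratios} tend to infinity with $j$. In view of \eqref{kappa}, this proves the theorem.
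\end{proof}

Combining the upper and lower bounds gives the exact threshold.

\begin{theorem}\label{T-iff}
Fix one of the algorithms in Theorem \ref{T-sharp} and $\gamma\in(0,1]$. Then $\theta(\tilde x^k)\to\theta^*$ for every run on every problem of exponent $\gamma$ if and only if $\gamma\ge1/2$. For each $\gamma<1/2$ there is a problem of exponent $\gamma$, hence solvable and without duality gap, on which $\limsup_k\theta(\tilde x^k)=+\infty$.
\end{theorem}

\begin{proof}
For $\gamma\ge1/2$, use Theorem \ref{T-alg}. For $\gamma<1/2$, use Theorem \ref{T-sharp} with $\varepsilon=(1-2\gamma)/(4-2\gamma)$. There is no duality gap by \eqref{mult}.
\end{proof}

\subsection{Remarks}

Letting $\gamma$ and $\varepsilon$ tend to zero shows that the exponent $1/4$ in Theorem \ref{T-feas} is best possible, even among solvable problems without duality gap.

For $\nu=1$, the proof of Lemma \ref{L-embed} shows that $(a^k,\mu^k)$ is the Douglas--Rachford sequence for $\Theta$ and the indicator function of the subspace $\{y=0\}$. Its objective values are $\Theta(\tilde a^k,\tilde y^k)=\theta(\tilde x^k)$. Hence the lower limit in \cite[Lemma 5]{RLY} cannot be replaced by a limit.

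By Step 3, the $\tau$-coordinate of $a^k$ is unbounded. As $a^k$ is a convex combination of $0,\tilde a^0,\ldots,\tilde a^{k-1}$, the sequence $\{A_1\tilde x_1^k\}$ is unbounded too. So for no $\gamma<1$ can Theorem \ref{T-main} be strengthened to convergence of the primal iterates.

\section{Anchored extension of the framework (\ref{PC})}\label{S-anchor}

Theorem \ref{T-iff} shows that the algorithms must be changed if the last iterate is to converge below the threshold. Anchoring in the sense of Halpern \cite{Hal} is enough. It is known to give the rate $O(1/k)$ when a fixed point exists \cite{Lie,Dia}, and it is applied to the ADMM in \cite{SYZZ} and to infeasibility detection in \cite{PR}.

\subsection{Algorithm}

Keep the prediction step \eqref{PRE} and the definition of $g^k$, and replace \eqref{COR} by
\begin{equation}\label{ANC}
\xi^{k+1}=\frac1{k+2}\,\xi^0+\frac{k+1}{k+2}\,(\xi^k-g^k).
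\end{equation}
Only $\cG\succeq0$ will be needed, so $\nu=1$ is now allowed in PD and DP.

\subsection{Convergence}

\begin{theorem}\label{T-anchor}
Let $\cH\succ0$, $\cH\cM=\cQ$ and $\cG\succeq0$. For every feasible $x$ and $\lambda\in\Lambda$, the sequences generated by \eqref{PRE} and \eqref{ANC} satisfy
\begin{equation}\label{ancb}
\theta(\tilde x^k)-\theta(x)\le\frac{\nH{\xi^0-P(x,0)}^2}{2(k+1)},\qquad
\nH{g^k}\le\frac{2\nH{\xi^0-P(x,\lambda)}}{k+1}+\sqrt{\frac{2(\theta(x)-\psi(\lambda))}{k+1}}.
\end{equation}
If $\theta^*=\sup_\Lambda\psi$ is finite, then $\theta(\tilde x^k)\to\theta^*$ and $\rho(\tilde x^k)=o(k^{-1/2})$, whether or not the optimal values are attained. If \eqref{P} has exponent $\gamma$, then $\rho(\tilde x^k)=O(k^{-1/(2-\gamma)})$ and $|\theta(\tilde x^k)-\theta^*|=O(k^{-\gamma/(2-\gamma)})$.
\end{theorem}

\begin{proof}
We use the standard potential for Halpern's iteration (see \cite{Dia}),
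$$W_k=\tfrac12k(k+1)\nH{g^k}^2+(k+1)\ip{g^k}{\xi^k-\xi^0}.$$
By \eqref{ANC},
$$\xi^{k+1}-\xi^k=\frac{\xi^0-\xi^k-(k+1)g^k}{k+2}=\frac{\xi^0-\xi^{k+1}}{k+1}-g^k.$$
Pairing the first expression with $g^k$ and the second with $g^{k+1}$, we get
$$W_k-W_{k+1}=(k+1)(k+2)\Big(\ip{\xi^{k+1}-\xi^k}{g^{k+1}-g^k}-\tfrac12\nH{g^{k+1}-g^k}^2\Big).$$
This is nonnegative by \eqref{B3} with $\sigma=0$. So $W_k\le W_0=0$, and \eqref{B2} gives
$$L(\tilde x^k,\lambda)-\theta(x)\le\ip{\xi^0-P(x,\lambda)}{g^k}-\frac{k+1}2\nH{g^k}^2.$$
For $\lambda=0$, maximizing the right-hand side over $g^k$ yields the first bound in \eqref{ancb}. Using $L(\tilde x^k,\lambda)\ge\psi(\lambda)$ and solving the quadratic inequality for $\nH{g^k}$ yields the second.

If $\theta^*=\sup_\Lambda\psi$ is finite, then $\theta(x)-\psi(\lambda)$ can be made arbitrarily small. Thus $\nH{g^k}$ and $\rho(\tilde x^k)$ are $o(k^{-1/2})$. Now \eqref{weak} gives $\liminf_k\theta(\tilde x^k)\ge\theta^*$, and \eqref{ancb} gives $\limsup_k\theta(\tilde x^k)\le\theta^*$. For the last assertion, use \eqref{ancb} with a solution $x$ and $\lambda=\lambda_t$, $t=k+1$, and then apply \eqref{B1} and \eqref{Hol}.
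\end{proof}

\section{Panorama}\label{S-pan}

The table collects the last-iterate results. They hold for any number of blocks and for both types of constraints. The first row is the setting of \cite{HXY}, where rates of these orders were already known.

\begin{center}\small
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{lcccc}
\toprule
&\multicolumn{2}{c}{Correction \eqref{COR}}&\multicolumn{2}{c}{Correction \eqref{ANC}}\\
Assumption&violation&objective error&violation&objective error\\
\midrule
saddle point ($\gamma=1$)&$o(k^{-1/2})$&$o(k^{-1/2})$&$O(k^{-1})$&$O(k^{-1})$\\
$1/2\le\gamma<1$&$o(k^{-\frac1{4-2\gamma}})$&$o(k^{-\frac{2\gamma-1}{4-2\gamma}})$&$O(k^{-\frac1{2-\gamma}})$&$O(k^{-\frac\gamma{2-\gamma}})$\\
$0<\gamma<1/2$&$o(k^{-\frac1{4-2\gamma}})$&can be unbounded&$O(k^{-\frac1{2-\gamma}})$&$O(k^{-\frac\gamma{2-\gamma}})$\\
finite value, no gap&$o(k^{-1/4})$&can be unbounded&$o(k^{-1/2})$&$o(1)$\\
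primal and dual feasible&$o(k^{-1/4})$&can be unbounded&$O(k^{-1/2})$&$O(1)$\\
\bottomrule
\end{tabular}
\end{center}

The two anchored entries of the last row follow from \eqref{ancb}, \eqref{B1} and \eqref{weak} with fixed $x$ and $\lambda$.

\section{Conclusions}\label{S-con}

The matrix conditions of He, Xu and Yuan give last-iterate guarantees well beyond problems with a saddle point. Feasibility of the problem and its dual forces the residual to be $o(k^{-1/4})$. Under the H\"older condition \eqref{Hol}, the exponents in \eqref{rates} are exact, and convergence of the objective values is guaranteed precisely for $\gamma\ge1/2$. Strong duality alone is not sufficient, even for the classical ADMM on a solvable finite-dimensional problem, but it becomes sufficient once the correction step is anchored.

The examples in Section \ref{S-sharp} are assembled from infinitely many pieces, and their dimension grows as $\varepsilon\to0$. We have not determined the best exponents in a prescribed dimension, and more structured problems may admit faster rates.

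{\small
\begin{thebibliography}{99}

\bibitem{ACT} Andrews, R., Carpentier, J., Taylor, A.: Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms. arXiv:2506.22428 (2025)

\bibitem{BM} Bauschke, H.H., Moursi, W.M.: On the Douglas--Rachford algorithm for solving possibly inconsistent optimization problems. arXiv:2106.11547 (2021)

\bibitem{CHYY} Chen, C.H., He, B.S., Ye, Y.Y., Yuan, X.M.: The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. Math. Program. \textbf{155}, 57--79 (2016)

\bibitem{CST} Chen, L., Sun, D.F., Toh, K.-C.: A note on the convergence of ADMM for linearly constrained convex optimization problems. Comput. Optim. Appl. \textbf{66}, 327--343 (2017)

\bibitem{DY} Davis, D., Yin, W.: Convergence rate analysis of several splitting schemes. In: Splitting Methods in Communication, Imaging, Science, and Engineering, pp. 115--163. Springer (2016)

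\bibitem{Dia} Diakonikolas, J.: Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. In: Conference on Learning Theory (2020)

\bibitem{GaM} Gabay, D., Mercier, B.: A dual algorithm for the solution of nonlinear variational problems via finite element approximation. Comput. Math. Appl. \textbf{2}, 17--40 (1976)

\bibitem{GM} Glowinski, R., Marrocco, A.: Sur l'approximation, par \'el\'ements finis d'ordre un, et la r\'esolution, par p\'enalisation-dualit\'e, d'une classe de probl\`emes de Dirichlet non lin\'eaires. RAIRO Anal. Num\'er. \textbf{9}(R2), 41--76 (1975)

\bibitem{Hal} Halpern, B.: Fixed points of nonexpanding maps. Bull. Amer. Math. Soc. \textbf{73}, 957--961 (1967)

\bibitem{HXY} He, B.S., Xu, S.J., Yuan, X.M.: Extensions of ADMM for separable convex optimization problems with linear equality or inequality constraints. arXiv:2107.01897 (2021)

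\bibitem{HY15} He, B.S., Yuan, X.M.: On non-ergodic convergence rate of Douglas--Rachford alternating direction method of multipliers. Numer. Math. \textbf{130}, 567--577 (2015)

\bibitem{HY22} He, B.S., Yuan, X.M.: On construction of splitting contraction algorithms in a prediction-correction framework for separable convex optimization. arXiv:2204.11522 (2022)

\bibitem{Lie} Lieder, F.: On the convergence rate of the Halpern-iteration. Optim. Lett. \textbf{15}, 405--418 (2021)

\bibitem{LH} Liu, K., Hu, J.: Sharp last-iterate objective bounds for Douglas--Rachford splitting. arXiv:2612.01305 (2026)

\bibitem{PR} Park, J., Ryu, E.K.: Accelerated infeasibility detection of constrained optimization and fixed-point iterations. In: International Conference on Machine Learning (2023)

\bibitem{R70} Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)

\bibitem{R76} Rockafellar, R.T.: Augmented Lagrangians and applications of the proximal point algorithm in convex programming. Math. Oper. Res. \textbf{1}, 97--116 (1976)

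\bibitem{Ryu} Ryu, E.K.: Cosmic divergence, weak cosmic convergence, and fixed points at infinity. J. Fixed Point Theory Appl. \textbf{20} (2018)

\bibitem{RLY} Ryu, E.K., Liu, Y., Yin, W.: Douglas--Rachford splitting and ADMM for pathological convex optimization. Comput. Optim. Appl. \textbf{74}, 747--778 (2019). Numbering as in arXiv:1801.06618

\bibitem{Sp} Spingarn, J.E.: Partial inverse of a monotone operator. Appl. Math. Optim. \textbf{10}, 247--265 (1983)

\bibitem{SYZZ} Sun, D.F., Yuan, Y.C., Zhang, G.J., Zhao, X.Y.: Accelerating preconditioned ADMM via degenerate proximal point mappings. SIAM J. Optim. \textbf{35} (2025)

\bibitem{WP} Wang, T., Pang, J.-S.: Global error bounds for convex quadratic inequality systems. Optimization \textbf{31}, 1--12 (1994)

\bibitem{ZXL} Zhang, T., Xia, Y., Li, S.R.: Lagrangian-based methods in convex optimization: prediction-correction frameworks with non-ergodic convergence rates. arXiv:2304.02459 (2023)

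\end{thebibliography}
}

\end{document}
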